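\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{On the Br\'ezis-Browder theorem for $p$-monotone operators in arbitrary Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bueno and Cotrina obtained a Br\'ezis-Browder theorem for linear $p$-monotone operators with closed domain in reflexive spaces. We prove that, for $p\geq 2$, it holds in every Banach space and with no condition on the domain, whether the adjoint is taken in $X\times X^*$ or in $X^{**}\times X^*$. The proof rests on a description of all linear maximal $p$-monotone operators, which turn out to be maximal monotone. We also settle the case $p=1$: the theorem holds for the first adjoint exactly in quasi-reflexive spaces, and for the second exactly in reflexive spaces.
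\end{abstract}

\section{Introduction and definitions}

Throughout, $X$ is a real Banach space, regarded as a subspace of its bidual $X^{**}$, and $\inner{\cdot}{\cdot}$ is the pairing of $X$ or $X^{**}$ with $X^*$. The space $X$ is \emph{quasi-reflexive} when $X^{**}/X$ has finite dimension. The annihilator in $X^*$ of a set $Y\subset X$ is written $Y^\bot$.

We give $Z=X\times X^*$ the norm $(\|x\|^2+\|x^*\|^2)^{1/2}$ and, for $z=(x,x^*)$ and $w=(y,y^*)$, we put
\[
c(z)=\inner{x}{x^*},\qquad z\cdot w=\inner{x}{y^*}+\inner{y}{x^*}.
\]
Thus $c(z+w)=c(z)+z\cdot w+c(w)$ and $|z\cdot w|\leq\|z\|\|w\|$. The word \emph{closed} refers to the norm. The product of the norm topology of $X$ and the weak$^*$ topology of $X^*$ is denoted by $\sigma$. The $\sigma$-continuous linear functionals on $Z$ are the maps $z\mapsto z\cdot w$, with $w\in Z$.

An \emph{operator} $T:X\tos X^*$ is a subset of $Z$, and it is \emph{linear} when it is a subspace. For an integer $p\geq1$, we call $T$ \emph{$p$-monotone} when
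\begin{equation}\label{eq:cycle}
\sum_{i=0}^p\inner{x_{i+1}-x_i}{x_i^*}\leq 0\qquad\text{for all }(x_0,x_0^*),\dots,(x_p,x_p^*)\in T,
\end{equation}
indices being read modulo $p+1$. \emph{Monotone} means $1$-monotone, and \emph{$\infty$-monotone} (or cyclically monotone) means $p$-monotone for all $p$. Repeating points in~\eqref{eq:cycle} shows that $p$-monotone operators are monotone. A linear operator is monotone precisely when $c\geq0$ on it. A $p$-monotone operator is \emph{maximal $p$-monotone} when it has no proper $p$-monotone extension, linear or not. A maximal monotone operator $T$ is \emph{of type (NI)} when
\[
\inf_{(y,y^*)\in T}\inner{x^{**}-y}{x^*-y^*}\leq0\qquad\text{for all }(x^{**},x^*)\in X^{**}\times X^*.
\]

A linear operator $T$ has two natural \emph{adjoints}:
\begin{align*}
T^*&=\{(x^{**},x^*)\in X^{**}\times X^*\::\:\inner{x^{**}}{y^*}=\inner{y}{x^*},\ \forall\,(y,y^*)\in T\},\\
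T^\dagger&=T^*\cap(X\times X^*).
\end{align*}
The second is the one used in~\cite{BC}. If $T^0=\{w\in Z\::\:w\cdot z=0,\ \forall\,z\in T\}$, then $T^\dagger=\{(-x,x^*)\::\:(x,x^*)\in T^0\}$. Hence $T^\dagger$ is $\sigma$-closed, and it is monotone if, and only if, $c\leq0$ on $T^0$. By the bipolar theorem, $T^{\dagger\dagger}=T^{00}$ is the $\sigma$-closure of $T$. In a reflexive space $T^*=T^\dagger$, and closed subspaces of $Z$ are $\sigma$-closed.

For a set $S\subset X^{**}\times X^*$, such as $T^*$, $p$-monotonicity is again defined by~\eqref{eq:cycle}, and maximality is understood within $X^{**}\times X^*$. The sum in~\eqref{eq:cycle} equals $\sum_i\inner{x_i}{x_{i-1}^*-x_i^*}$. So $S$ is (maximal) $p$-monotone if, and only if, the same is true of $S^{-1}=\{(x^*,x^{**})\::\:(x^{**},x^*)\in S\}$, which is an operator on the Banach space $X^*$.

Our main result is Theorem~\ref{teo:main}, which removes reflexivity and closedness of the domain from~\cite[Theorem~4.9]{BC} for every $p\geq2$. Theorem~\ref{teo:one} determines the spaces in which this can be done for $p=1$. Sections~\ref{sec:linear} and~\ref{sec:one} prepare the two proofs.

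\section{On linear $p$-monotone operators}\label{sec:linear}

In this section $2\leq p\leq\infty$. We set $\gamma_p=\tan\frac{\pi}{p+1}$, $\gamma_\infty=0$, and
\[
k(z,w)=\tfrac12\big(\inner{y}{x^*}-\inner{x}{y^*}\big),\qquad z=(x,x^*),\ w=(y,y^*).
\]
For matrices, the next criterion is due to Asplund~\cite{Asp}, who expressed it through the numerical range.

\begin{proposition}\label{pro:angle}
A linear operator $T:X\tos X^*$ is $p$-monotone if, and only if, it is monotone and
\begin{equation}\label{eq:angle}
|k(z,w)|\leq\gamma_p\sqrt{c(z)c(w)}\qquad\text{for all }z,w\in T.
\end{equation}
\end{proposition}
\begin{proof}
Since $\gamma_p$ decreases to $0$, we may assume that $p$ is finite. Let $n=p+1$ and $t_m=2\pi m/n$. By discrete Fourier expansion, the $n$-tuples $(z_i)_{i=0}^p$ in $T$ are exactly those of the form
\[
z_i=\sum_{0\leq m\leq n/2}\big(\cos(it_m)\,u_m+\sin(it_m)\,v_m\big),\qquad u_m,v_m\in T.
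\]
The shift $i\mapsto i+1$ replaces $(u_m,v_m)$ by $(u_m\cos t_m+v_m\sin t_m,\ v_m\cos t_m-u_m\sin t_m)$. By the orthogonality relations, the sum in~\eqref{eq:cycle} splits into one term for each $m$. This term is $0$ for $m=0$ and $-2n\,c(u_m)$ for $m=n/2$. For $0<m<n/2$ it is
\begin{multline*}
\frac n2\Big[(\cos t_m-1)\big(c(u_m)+c(v_m)\big)+2\sin t_m\;k(u_m,v_m)\Big]\\
=\frac n2\sin t_m\Big[2k(u_m,v_m)-\tan\frac{\pi m}{n}\,\big(c(u_m)+c(v_m)\big)\Big].
\end{multline*}
In this range, which contains $m=1$ because $n\geq3$, we have $\sin t_m>0$ and $\tan(\pi m/n)\geq\gamma_p$, with equality at $m=1$. Therefore $T$ is $p$-monotone if, and only if, $c\geq0$ on $T$ and $2k(u,v)\leq\gamma_p(c(u)+c(v))$ for all $u,v\in T$. The last inequality follows from~\eqref{eq:angle}. Conversely, it gives~\eqref{eq:angle} on taking $u=sz$, $v=\pm w/s$ and the infimum over $s>0$.
\end{proof}

Let $H$ be a real Hilbert space, with inner product $(\cdot|\cdot)$ and norm $|\cdot|$. A bounded linear map $C:H\to H$ is \emph{coercive} if $(Cu|u)\geq\delta|u|^2$ for some $\delta>0$ and all $u$. We call it \emph{$p$-admissible} if $C=I+B$ with $B^*=-B$ and $\|B\|\leq\gamma_p$. A $p$-admissible map is coercive, and its adjoint is $p$-admissible.

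To a closed subspace $L\subset X\times H$ we attach the closed subspace
\[
L'=\{(x^*,h)\in X^*\times H\::\:\inner{x}{x^*}=(u|h),\ \forall\,(x,u)\in L\}.
\]
Repeating the operation gives $L''\subset X^{**}\times H$, and $L''\cap(X\times H)=L$ by the Hahn-Banach theorem. For coercive $C$, define the linear operator
\[
M(L,C)=\{(x,x^*)\in Z\::\:(x,u)\in L\text{ and }(x^*,Cu)\in L'\text{ for some }u\in H\}.
\]
When $X$ is a Hilbert space, such products are the usual form of maximal sectorial relations, see~\cite[Chapter~VI]{Kato} and~\cite{HSS}. The next lemma follows the construction of the Friedrichs extension, which Farkas and Matolcsi~\cite{FM} carried out for positive symmetric operators in reflexive spaces. The factorization in its proof is that of Browder and Gupta~\cite{BG}, who treated bounded operators.

\begin{lemma}\label{lem:factor}
If $C$ is $p$-admissible, then $M(L,C)$ is $p$-monotone. Every linear $p$-monotone operator is contained in an operator of this form.
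\end{lemma}
\begin{proof}
Let $z=(x,x^*)$ and $w=(y,y^*)$ belong to $M(L,C)$, with associated vectors $u,v\in H$. Then $\inner{y}{x^*}=(v|Cu)$ and $\inner{x}{y^*}=(u|Cv)$, so $k(z,w)=(Bu|v)$. Likewise $c(z)=|u|^2$ and $c(w)=|v|^2$. Proposition~\ref{pro:angle} gives the first claim.

Now let $T$ be linear and $p$-monotone. The form $\frac12z\cdot w$ is a semi-inner product on $T$. Taking the quotient by its null space and completing, we obtain a Hilbert space $H$ and a linear map $j:T\to H$ with dense range such that $(jz|jw)=\frac12z\cdot w$. By~\eqref{eq:angle}, $k(z,w)=(Bjz|jw)$ for a bounded map $B$ with $B^*=-B$ and $\|B\|\leq\gamma_p$. With $C=I+B$,
\[
\inner{y}{x^*}=(Cjz|jw)\qquad\text{for all }z=(x,x^*),\ w=(y,y^*)\in T.
\]
Let $L$ be the closure of $\{(y,jw)\::\:w=(y,y^*)\in T\}$. For $z=(x,x^*)\in T$ we have $(x,jz)\in L$, and the last identity says that $(x^*,Cjz)\in L'$. Hence $T\subset M(L,C)$.
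\end{proof}

To prove that $M(L,C)$ is maximal without reflexivity we use a theorem of Marques Alves and Svaiter. Maximality is~\cite[Theorem~4.2]{MS08}, and the assertion on the type comes from~\cite{MS09}.

\begin{theorem}\label{teo:ms}
Let $\varphi:Z\to\R\cup\{\infty\}$ be proper, convex and lower semicontinuous. Suppose that $\varphi\geq c$ and that the Fenchel conjugate satisfies $\varphi^*(y^*,y^{**})\geq\inner{y^{**}}{y^*}$ on $X^*\times X^{**}$. Then $\{z\in Z\::\:\varphi(z)=c(z)\}$ is maximal monotone of type (NI).
\end{theorem}

\begin{proposition}\label{pro:max}
For every closed subspace $L\subset X\times H$ and every coercive $C$, the operator $M(L,C)$ is maximal monotone of type (NI).
\end{proposition}
\begin{proof}
Let $P=\frac12(C+C^*)$ and $B=\frac12(C-C^*)$. Then $P$ is positive and invertible, and
\[
\psi(u,h)=\tfrac12(Pu|u)+\tfrac12\big(P^{-1}(h-Bu)\,|\,h-Bu\big)
\]
is the square of an equivalent norm on $H\times H$. It satisfies
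\begin{gather}
\psi(u,h)-(u|h)=\tfrac12\big(P^{-1}(h-Cu)\,|\,h-Cu\big),\label{eq:gap}\\
\sup_{u,h\in H}\big[(u|g)+(v|h)-\psi(u,h)\big]=\psi(v,g).\label{eq:self}
\end{gather}
For~\eqref{eq:gap}, expand the right side using $h-Cu=(h-Bu)-Pu$ and $(Bu|u)=0$. For~\eqref{eq:self}, substitute $h=e+Bu$. The bracket becomes $(u|g-Bv)-\frac12(Pu|u)+(v|e)-\frac12(P^{-1}e|e)$, which can be maximized in $u$ and $e$ separately.

With the convention $\inf\emptyset=\infty$, define
\[
\varphi(x,x^*)=\inf\{\psi(u,h)\::\:(x,u)\in L,\ (x^*,h)\in L'\}.
\]
This function is convex and non-negative, and $\varphi(0)=0$. Suppose that $(x_n,x_n^*)\to(x,x^*)$ and $\varphi(x_n,x_n^*)\leq t<\infty$. Choose $(x_n,u_n)\in L$ and $(x_n^*,h_n)\in L'$ with $\psi(u_n,h_n)\leq t+1/n$. A subsequence of $(u_n,h_n)$ converges weakly to some $(u,h)$, and $\psi(u,h)\leq t$. Since $L$ and $L'$ are weakly closed, $(x,u)\in L$ and $(x^*,h)\in L'$. Thus $\varphi$ is lower semicontinuous. Constant sequences show that the infimum is attained whenever it is finite. Every pair $(u,h)$ in the definition of $\varphi(x,x^*)$ satisfies $(u|h)=\inner{x}{x^*}$. So, by~\eqref{eq:gap}, $\varphi\geq c$, with equality exactly on $M(L,C)$.

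It remains to estimate the conjugate. Suppose that $t=\varphi^*(y^*,y^{**})$ is finite, and note that $t\geq0$. On the vector space $L\times L'$, the linear functional
\[
\lambda(x,u,x^*,h)=\inner{x}{y^*}+\inner{y^{**}}{x^*}
\]
satisfies $\lambda\leq t+\psi(u,h)$. By homogeneity, $s\lambda\leq t+s^2\psi(u,h)$ for all real $s$, whence $|\lambda|\leq2\sqrt{t\,\psi(u,h)}$. In particular $\lambda$ depends only on $(u,h)$. The Hahn-Banach and Riesz theorems provide $g,v\in H$ such that $\lambda=(u|g)+(v|h)$ on $L\times L'$ and
\[
(u|g)+(v|h)\leq2\sqrt{t\,\psi(u,h)}\leq t+\psi(u,h)\qquad\text{for all }u,h\in H.
\]
Restricting $\lambda$ to $L\times\{0\}$ and to $\{0\}\times L'$, we find that $(y^*,g)\in L'$ and $(y^{**},v)\in L''$. Therefore, by~\eqref{eq:gap} and~\eqref{eq:self},
\[
\inner{y^{**}}{y^*}=(v|g)\leq\psi(v,g)\leq t.
\]
Theorem~\ref{teo:ms} now applies.
\end{proof}

We arrive at a description of all linear maximal $p$-monotone operators. For those with closed domain, maximal monotonicity was obtained in~\cite[Theorem~3.4]{BC}.

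\begin{theorem}\label{teo:structure}
Let $2\leq p\leq\infty$. For a linear operator $T:X\tos X^*$, the following are equivalent:
\begin{enumerate}
\item $T$ is maximal $p$-monotone.
\item $T$ is maximal among linear $p$-monotone operators.
\item $T=M(L,C)$ for some Hilbert space $H$, closed subspace $L\subset X\times H$ and $p$-admissible $C$.
\item $T$ is $p$-monotone and maximal monotone of type (NI).
\end{enumerate}
Moreover, every linear $p$-monotone operator has a linear extension with these properties.
\end{theorem}
\begin{proof}
The implications {\it 4} $\to$ {\it 1} $\to$ {\it 2} are immediate. Lemma~\ref{lem:factor} gives {\it 2} $\to$ {\it 3}. Together with Proposition~\ref{pro:max}, it also gives {\it 3} $\to$ {\it 4} and the last statement.
\end{proof}

\subsection{Convex graphs and pre-maximal operators}

There are non-linear maximal $2$-monotone operators that are not maximal monotone~\cite[Example~2.16]{BBBRW}. By~\cite[Theorem~3.9]{BC}, such an operator cannot have both a convex graph and a closed domain. The condition on the domain is unnecessary.

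\begin{corollary}
Every $p$-monotone operator with convex graph has an affine extension which is $p$-monotone and maximal monotone. In particular, every maximal $p$-monotone operator with convex graph is maximal monotone.
\end{corollary}
\begin{proof}
Let $T\neq\emptyset$ be convex and $p$-monotone. Finitely many points $z_i\in\aff(T)$ lie in the affine hull of a finite set $F\subset T$. If $e$ is the barycenter of $F$ and $t>0$ is small, the points $e+t(z_i-e)$ are convex combinations of $F$, so they belong to $T$. Passing to these points multiplies the sum in~\eqref{eq:cycle} by $t^2$. Hence $\aff(T)$ is $p$-monotone, and we apply Theorem~\ref{teo:structure} to its translate through the origin.
\end{proof}

The \emph{$p$-polar} $T^{\mu_p}$ of a $p$-monotone operator $T$ is the union of its maximal $p$-monotone extensions~\cite[Proposition~2.5]{BC}, and $T$ is \emph{pre-maximal $p$-monotone} when there is only one of them. The next statement is~\cite[Proposition~3.7]{BC} without its hypothesis on the domain.

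\begin{corollary}
A linear $p$-monotone operator $T$ is pre-maximal $p$-monotone exactly when $T^{\mu_p}$ is linear.
\end{corollary}
\begin{proof}
Let $M$ be the extension given by Theorem~\ref{teo:structure}. If $T$ is pre-maximal, then $T^{\mu_p}=M$ is linear. Conversely, $c\geq0$ on $T^{\mu_p}$ because $0\in T$. So, if $T^{\mu_p}$ is linear, it is a monotone extension of $M$ and equals $M$. Every maximal $p$-monotone extension of $T$ is then contained in $M$, hence equal to it.
\end{proof}

\section{On linear monotone operators}\label{sec:one}

For $p=1$ there is no bound like~\eqref{eq:angle}, and the geometry of $X$ becomes relevant. We need two known facts. The second is~\cite[Proposition~5.4(iv)]{BBWY}, whose argument comes from~\cite{BB}.

\begin{lemma}\label{lem:easy}
Let $T:X\tos X^*$ be linear and monotone.
\begin{enumerate}
\item $T$ has a linear maximal monotone extension.
\item If $T$ is maximal monotone, then $T^\dagger$ is monotone.
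\end{enumerate}
\end{lemma}
\begin{proof}\quad
\begin{enumerate}
\item By Zorn's lemma, $T$ lies in some $M$ which is maximal among linear monotone operators. If $c(z-m)\geq0$ for all $m\in M$, then $c\geq0$ on $M+\R z$ by homogeneity, so $z\in M$.
\item Suppose that $w\in T^0$ and $c(w)>0$. Then $c(w-m)=c(w)+c(m)>0$ for all $m\in T$. Thus $w\in T$ and $2c(w)=w\cdot w=0$, a contradiction.\qedhere
\end{enumerate}
\end{proof}

\subsection{Quasi-reflexive spaces}

The following estimate is a variant of the classical fact that total subspaces of the dual of a quasi-reflexive space are norming, see~\cite{DL}.

\begin{lemma}\label{lem:dist}
Let $X$ be quasi-reflexive and let $T:X\tos X^*$ be linear. There is $\kappa>0$ such that
\[
\dist(w,T^0)\leq\kappa\sup\{w\cdot m\::\:m\in T,\ \|m\|\leq1\}\qquad\text{for all }w\in Z.
\]
\end{lemma}
\begin{proof}
Let $E$ be the dual of the normed space $T$. Restriction maps $Z^*=X^*\times X^{**}$ onto $E$, and the functionals $z\mapsto w\cdot z$, $w\in Z$, form a subspace of finite codimension in $Z^*$. So the bounded map $R:Z\to E$, $(Rw)(m)=w\cdot m$, has a range of finite codimension. Such a range is closed. Since $\ker R=T^0$, the open mapping theorem gives the estimate.
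\end{proof}

For operators on which $c$ vanishes, both parts of the next proposition hold in any space~\cite[Propositions~13 and~15]{VZ}.

\begin{proposition}\label{pro:quasi}
Let $X$ be quasi-reflexive and let $T:X\tos X^*$ be linear and monotone.
\begin{enumerate}
\item The $\sigma$-closure of $T$ is monotone.
\item If $T$ is $\sigma$-closed and $T^\dagger$ is monotone, then $T$ is maximal monotone.
\end{enumerate}
\end{proposition}
\begin{proof}\quad
\begin{enumerate}
\item Let $z\in T^{00}$ and $D=\{m\in T\::\:\|m\|\leq\kappa\|z\|\}$. By Lemma~\ref{lem:dist},
\[
w\cdot z\leq\|z\|\dist(w,T^0)\leq\sup_{m\in D}w\cdot m\qquad\text{for all }w\in Z.
\]
By the separation theorem, $z$ lies in the $\sigma$-closure of $D$. As $c$ is $\sigma$-continuous on bounded sets, $c(z)\geq0$.

\item We first show that
\begin{equation}\label{eq:inf}
\inf_{m\in T}c(z-m)\leq0\qquad\text{for all }z\in Z.
\end{equation}
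Fix $z$ and call this infimum $\alpha$; we may assume $\alpha>-\infty$. For $\varepsilon>0$ let $g_\varepsilon(m)=c(z-m)+\varepsilon\|m\|^2$. Ekeland's variational principle, in the Banach space $T$, gives $m_\varepsilon\in T$ with
\[
g_\varepsilon(m_\varepsilon)\leq\inf_T g_\varepsilon+\varepsilon,\qquad
g_\varepsilon(m)\geq g_\varepsilon(m_\varepsilon)-\varepsilon\|m-m_\varepsilon\|\quad(m\in T).
\]
Since $\inf_Tg_\varepsilon\to\alpha$ as $\varepsilon\to0$, the first inequality yields $\varepsilon\|m_\varepsilon\|^2\to0$. Put $w_\varepsilon=z-m_\varepsilon$. Taking $m=m_\varepsilon+td$ in the second inequality and letting $t\downarrow0$, we get
\[
w_\varepsilon\cdot d\leq\varepsilon(2\|m_\varepsilon\|+1)\qquad\text{for }d\in T,\ \|d\|\leq1.
\]
By Lemma~\ref{lem:dist}, there is $d_\varepsilon\in Z$ with $w_\varepsilon-d_\varepsilon\in T^0$ and $\|d_\varepsilon\|\leq2\kappa\varepsilon(2\|m_\varepsilon\|+1)$. Monotonicity of $T^\dagger$ gives $c(w_\varepsilon-d_\varepsilon)\leq0$, so
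\[
\alpha\leq c(w_\varepsilon)\leq(\|z\|+\|m_\varepsilon\|)\|d_\varepsilon\|+\|d_\varepsilon\|^2.
\]
The right side tends to $0$ because $\varepsilon(1+\|m_\varepsilon\|)^2\to0$. This proves~\eqref{eq:inf}.

Now suppose that $c(z-m)\geq0$ for all $m\in T$. For $w\in T^0$, $t\in\R$ and $m\in T$,
\[
c(z+tw-m)=c(z-m)+t\,z\cdot w+t^2c(w)\geq t\,z\cdot w+t^2c(w).
\]
Applying~\eqref{eq:inf} to $z+tw$, we see that the last expression is non-positive for every $t$. Hence $z\cdot w=0$, and $z\in T^{00}=T$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Two counterexamples}

We use the triangular sequences of James~\cite{James}, and a version of them with infinitely many blocks, in the spirit of Davis and Johnson~\cite{DJ}.

\begin{lemma}\label{lem:james}
Suppose that $X$ is not reflexive and $K=\{0\}$, or that $X$ is not quasi-reflexive and $K=\{0,1,2,\dots\}$. There exist $s_{k,n}\in X$ and $f_{k,n}\in X^*$, for $k\in K$ and $n\geq1$, such that $\|f_{k,n}\|\leq1$, $\sup_n\|s_{k,n}\|<\infty$ for each $k$, and
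\[
\inner{s_{k,m}}{f_{l,n}}=\begin{cases}1,&\text{if }k=l\text{ and }n\leq m,\\0,&\text{otherwise.}\end{cases}
\]
If $Y$ is the closed span of all the $s_{k,m}$, then $\lim_n\inner{x}{f_{k,n}}=0$ for every $x\in Y$ and $k\in K$.
\end{lemma}
\begin{proof}
Lifting and rescaling a biorthogonal system of $X^{**}/X$, we find $\xi_k\in X^{**}$, $k\in K$, with
\[
\dist\big(\xi_k,\ X+\spn\{\xi_l\::\:l\neq k\}\big)>1.
\]
This remains true if elements of $X$ are added to the $\xi_k$. By Helly's lemma, any $\xi\in X^{**}$ agrees on a given finite subset of $X^*$ with some $x\in X$ of norm at most $\|\xi\|+1$.

List the pairs $(k,n)$ in a sequence in which $(k,n)$ precedes $(k,n+1)$, and treat them in turn. If $n=1$, first subtract from $\xi_k$ an element of $X$ so that it vanishes on the functionals already chosen. From then on $\xi_k$ is fixed, and we call $k$ \emph{active}. Let $F$ be the finite dimensional span of the vectors already chosen and of the $\xi_l$ with $l\neq k$ active. The norm of $\xi_k$ on the annihilator of $F$ in $X^*$ is $\dist(\xi_k,F)>1$. So there is $f_{k,n}$ in that annihilator with $\|f_{k,n}\|\leq1$ and $\inner{\xi_k}{f_{k,n}}=1$. Then choose $s_{k,n}\in X$, of norm at most $\|\xi_k\|+1$, which agrees with $\xi_k$ on all functionals chosen so far, including $f_{k,n}$.

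At every stage, $\inner{\xi_k}{f_{l,n}}=\delta_{kl}$ for all active $k$ and all chosen $f_{l,n}$. Thus $\inner{s_{k,m}}{f_{l,n}}$ is $0$ if $(l,n)$ comes after $(k,m)$, and $\delta_{kl}$ otherwise, as required. The last claim is clear for finite combinations of the $s_{k,m}$, and it extends to $Y$ because $\|f_{k,n}\|\leq1$.
\end{proof}

Linear maximal monotone operators with a non-monotone adjoint go back to Gossez~\cite{Gos} in $\ell_1$. Examples in $c_0$ and in further non-reflexive spaces are given in~\cite{BS,BBWY2}. Our first construction is modelled on these.

\begin{proposition}\label{pro:ex1}
If $X$ is not reflexive, there is a linear maximal monotone $T:X\tos X^*$ such that $T^*$ is not monotone.
\end{proposition}
\begin{proof}
Use Lemma~\ref{lem:james} with $K=\{0\}$. Write $s_n=s_{0,n}$, $f_n=f_{0,n}$, $s_0=0$, and let
\[
z_n=(s_{n+1}-s_{n-1},\,f_n-f_{n+1}),\qquad S=\spn\{z_n\::\:n\geq1\}+(\{0\}\times Y^\bot).
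\]
The matrix $\inner{s_{m+1}-s_{m-1}}{f_n-f_{n+1}}=\delta_{m+1,n}-\delta_{m-1,n}$ is antisymmetric, so $c=0$ on $S$. Let $T$ be a linear maximal monotone extension of $S$, and let $z=(x,x^*)\in T$. For $w\in S$ and $t\in\R$ we have $0\leq c(z+tw)=c(z)+t\,z\cdot w$, so $z\cdot w=0$. In particular $x\in Y$. Adding the equations $z\cdot z_n=0$ for $n\leq N$, we also get
\[
\inner{s_{N+1}+s_N-s_1}{x^*}+\inner{x}{f_1}=\inner{x}{f_{N+1}}\longrightarrow0.
\]
Let $\xi\in X^{**}$ be a weak$^*$ cluster point of the bounded sequence $(s_{N+1}+s_N-s_1)_N$. Then $\inner{\xi}{x^*}=\inner{x}{-f_1}$ for all $(x,x^*)\in T$. Hence $(\xi,-f_1)\in T^*$, while $\inner{\xi}{-f_1}=-1$.
\end{proof}

\begin{proposition}\label{pro:ex2}
If $X$ is not quasi-reflexive, there is a linear maximal monotone $T:X\tos X^*$ such that $T$ is not $\sigma$-closed and $T^\dagger$ is not maximal monotone.
\end{proposition}
\begin{proof}
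Use Lemma~\ref{lem:james} with $K=\{0,1,2,\dots\}$, and choose $\varepsilon_k>0$ with $\varepsilon_k\sup_n\|s_{k,n}\|\to0$. For $k,n\geq1$ put
\[
z_0=(s_{0,1},-f_{0,1}),\qquad w_{k,n}=(\varepsilon_ks_{k,n},\ 2^{k+1}\varepsilon_k^{-1}f_{k,n}),
\]
and let $S=\spn\{z_0+w_{k,n}\::\:k,n\geq1\}+(\{0\}\times Y^\bot)$. Consider an element $z=\sum a_{k,n}(z_0+w_{k,n})+(0,y^*)$ of $S$, and set $A_k=\sum_na_{k,n}$. Then
\[
c(z)=-\Big(\sum_kA_k\Big)^2+\sum_k2^{k+1}\sum_{n\leq m}a_{k,n}a_{k,m}
\geq-\Big(\sum_kA_k\Big)^2+\sum_k2^kA_k^2\geq0,
\]
where the last step uses the Cauchy-Schwarz inequality and $\sum_{k\geq1}2^{-k}=1$. So $S$ is monotone.

If $w=(x,x^*)\in S^0$, then $x\in Y$ and
\[
|w\cdot z_0|=|w\cdot w_{k,n}|\leq\varepsilon_k\|s_{k,n}\|\|x^*\|+2^{k+1}\varepsilon_k^{-1}|\inner{x}{f_{k,n}}|.
\]
Letting $n\to\infty$ and then $k\to\infty$ gives $w\cdot z_0=0$. Thus $z_0\in S^{00}$, although $c(z_0)=-1$.

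Let $T$ be a linear maximal monotone extension of $S$. Its $\sigma$-closure $T^{\dagger\dagger}$ contains $z_0$, so it is not monotone. Therefore $T$ is not $\sigma$-closed and, by item {\it 2} of Lemma~\ref{lem:easy}, $T^\dagger$ is not maximal monotone.
\end{proof}

\section{The Br\'ezis-Browder Theorem}

Br\'ezis and Browder~\cite{BB} proved that a closed linear monotone operator on a reflexive space is maximal exactly when its adjoint is monotone. In general spaces maximality has to be supplemented by type (NI). The equivalence of the first two items below is due to Bauschke, Borwein, Wang and Yao~\cite[Theorem~4.1]{BBWY}, and the third was added by Simons~\cite[Corollary~6.6]{Sim}.

\begin{theorem}\label{teo:bbwy}
For a closed linear monotone operator $T:X\tos X^*$, the following are equivalent:
\begin{enumerate}
\item $T$ is maximal monotone of type (NI).
\item $T^*$ is monotone.
\item $T^*$ is maximal monotone.
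\end{enumerate}
\end{theorem}

The $p$-monotone version was first studied by Cotrina~\cite{Cot} in finite dimension. Bueno and Cotrina~\cite[Theorem~4.9]{BC} then considered a closed linear monotone $T$ \emph{with closed domain} in a \emph{reflexive} space. They showed that maximal $p$-monotonicity of $T$, maximal $p$-monotonicity of $T^*$ and $p$-monotonicity of $T^*$ are equivalent. By the closed graph theorem, such a $T$ induces a bounded map $\dom(T)\to X^*/T(0)$, so their result does not reach unbounded operators. To remove both hypotheses, we compute the adjoints of $M(L,C)$.

\begin{proposition}\label{pro:adjoint}
Let $T=M(L,C)$, with $L$ closed and $C$ coercive. Then
\[
(T^*)^{-1}=M\big(L',(C^*)^{-1}\big),\qquad T^\dagger=M(L,C^*).
\]
Both operators are maximal monotone of type (NI), and $T$ is $\sigma$-closed. If $2\leq p\leq\infty$ and $C$ is $p$-admissible, then $T^*$ and $T^\dagger$ are $p$-monotone.
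\end{proposition}
\begin{proof}
The map $C^*$ is coercive, hence invertible, and its inverse is coercive. Let
\[
N=\{(x^{**},x^*)\::\:(x^{**},u)\in L''\text{ and }(x^*,C^*u)\in L'\text{ for some }u\in H\}.
\]
Then $N^{-1}=M(L',(C^*)^{-1})$. By Proposition~\ref{pro:max}, applied in $X^*$, this operator is maximal monotone of type (NI).

Take $(x^{**},x^*)\in N$ and $(y,y^*)\in T$, with associated vectors $u$ and $v$. Then
\[
\inner{x^{**}}{y^*}=(u|Cv)=(C^*u|v)=\inner{y}{x^*},
\]
so $N\subset T^*$. By Proposition~\ref{pro:max} and Theorem~\ref{teo:bbwy}, $T^*$ is monotone. Maximality of $N$ gives $T^*=N$.

Since $L''\cap(X\times H)=L$, it follows that $T^\dagger=N\cap Z=M(L,C^*)$, to which Proposition~\ref{pro:max} also applies. Using this formula twice, we get $T^{\dagger\dagger}=T$, so $T$ is $\sigma$-closed.

Finally, let $C=I+B$ be $p$-admissible. If $(x^{**},x^*),(y^{**},y^*)\in N$ have associated vectors $u,v$, then
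\[
\inner{x^{**}}{x^*}=|u|^2,\quad\inner{y^{**}}{y^*}=|v|^2,\quad\inner{x^{**}}{y^*}-\inner{y^{**}}{x^*}=2(Bu|v).
\]
Proposition~\ref{pro:angle}, applied in $X^*$, shows that $N^{-1}$ is $p$-monotone. Hence so are $T^*$ and its subset $T^\dagger$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{teo:main}
Let $X$ be any real Banach space, let $2\leq p\leq\infty$, and let $T:X\tos X^*$ be linear. The following are equivalent:
\begin{enumerate}
\item $T$ is maximal $p$-monotone.
\item $T$ is closed and $T^*$ is maximal $p$-monotone.
\item $T$ is closed, $T$ and $T^*$ are monotone, and at least one of them is $p$-monotone.
\item $T$ is $\sigma$-closed and $T^\dagger$ is maximal $p$-monotone.
\item $T$ is $\sigma$-closed, $T$ and $T^\dagger$ are monotone, and at least one of them is $p$-monotone.
\end{enumerate}
In this case $T$, $T^\dagger$ and $(T^*)^{-1}$ are maximal monotone of type (NI).
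\end{theorem}
\begin{proof}
If {\it 1} holds, then $T=M(L,C)$ with $C$ $p$-admissible, by Theorem~\ref{teo:structure}. A $p$-monotone operator which is maximal monotone is maximal $p$-monotone. So Propositions~\ref{pro:max} and~\ref{pro:adjoint} give items {\it 2} to {\it 5} and the last assertion. Note that these implications are now available in every Banach space.

Assume {\it 2}. Then $S=(T^*)^{-1}$ is a linear maximal $p$-monotone operator on $X^*$. By {\it 1} $\to$ {\it 4} in that space,
\[
S^\dagger=\{(y^*,y^{**})\in X^*\times X^{**}\::\:\inner{x^{**}}{y^*}=\inner{y^{**}}{x^*},\ \forall\,(x^{**},x^*)\in T^*\}
\]
is $p$-monotone. It contains $T^{-1}$, so $T$ is $p$-monotone and {\it 3} holds.

Assume {\it 3}. By Theorem~\ref{teo:bbwy}, both $T$ and $T^*$ are maximal monotone. If $T^*$ is $p$-monotone, then {\it 2} holds, and we have just seen that $T$ is then $p$-monotone. So $T$ is $p$-monotone in either case, and {\it 1} follows.

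Assume {\it 4}. Applying {\it 1} $\to$ {\it 4} to $T^\dagger$, we see that $T=T^{\dagger\dagger}$ is maximal $p$-monotone.

Finally, assume {\it 5}, and suppose first that $T$ is $p$-monotone. By Lemma~\ref{lem:factor}, $T$ is contained in some $M=M(L,C)$ with $C$ $p$-admissible. Then $M^\dagger\subset T^\dagger$, where $M^\dagger$ is maximal monotone and $T^\dagger$ is monotone. Hence $T^\dagger=M^\dagger$ and $T=T^{\dagger\dagger}=M^{\dagger\dagger}=M$, which gives {\it 1}. If instead $T^\dagger$ is $p$-monotone, the same argument applies to the $\sigma$-closed operator $T^\dagger$, because $T^{\dagger\dagger}=T$ is monotone. It gives {\it 4}, and hence {\it 1}.
\end{proof}

\begin{remark}
Monotonicity of $T$ cannot be left out of items {\it 3} and {\it 5}, and it has to be understood in~\cite[Theorem~4.9]{BC} as well: the operator $T=X\times X^*$ has $T^*=\{(0,0)\}$. Also, ``$\sigma$-closed'' cannot be weakened to ``closed'' in items {\it 4} and {\it 5} in any non-reflexive space. Indeed, for $\xi\in X^{**}\setminus X$, the operator $T=\{0\}\times\ker\xi$ is closed, cyclically monotone and not maximal, while $T^\dagger=\{0\}\times X^*$ is maximal $p$-monotone.
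\end{remark}

Our last theorem treats the remaining value of $p$, and shows that Theorem~\ref{teo:main} needs $p\geq2$. By~\cite[Proposition~5.4(v)]{BBWY}, $T^\dagger$ is maximal monotone whenever $T$ is linear and maximal monotone with closed domain. The proof below shows that the condition on the domain can be dropped there exactly in quasi-reflexive spaces.

\begin{theorem}\label{teo:one}
Consider the five conditions of Theorem~\ref{teo:main} with $p=1$.
\begin{enumerate}
\item[(a)] Conditions 1, 4 and 5 are equivalent for every linear $T:X\tos X^*$ if, and only if, $X$ is quasi-reflexive.
\item[(b)] Conditions 1, 2 and 3 are equivalent for every linear $T:X\tos X^*$ if, and only if, $X$ is reflexive.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity follows from Proposition~\ref{pro:ex2} in (a) and from Proposition~\ref{pro:ex1} in (b).

Let $X$ be quasi-reflexive. If $T$ is maximal monotone, it is $\sigma$-closed by item {\it 1} of Proposition~\ref{pro:quasi}, and $T^\dagger$ is monotone by Lemma~\ref{lem:easy}. This proves {\it 1} $\to$ {\it 5}, and the converse is item {\it 2} of Proposition~\ref{pro:quasi}. For $\sigma$-closed $T$ we have $T^{\dagger\dagger}=T$, so condition {\it 5} is the same for $T$ and for $T^\dagger$. Applying the equivalence just proved to $T^\dagger$, we see that {\it 4} and {\it 5} are equivalent. This completes (a). If $X$ is reflexive, conditions {\it 2} and {\it 3} coincide with {\it 4} and {\it 5}, and (b) follows.
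\end{proof}

\end{document}
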